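\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\innerp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\Test}{\mathrm{TEST}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Complexity Thresholds for the Stopping Test of an\\ Inexact DC Algorithm on Polyhedral Functions}
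\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact difference-of-convex (DC) algorithm of Zhang and Yamada stops its inner loop by measuring a distance to the $\epsilon$-subdifferential of a convex function $g$. For implementation, they replace this set by the $\epsilon$-strict subdifferential, the convex hull of the gradients of the $\epsilon$-active pieces of $g$. We determine how far this implementation extends to polyhedral functions given by a short formula instead of a list of pieces. Already for the $\ell_1$-norm the test is NP-hard, under every irredundant representation by smooth convex pieces of at most exponential curvature. We then allow the tolerance to grow by a fixed factor $K\geq1$, and the residual by $\delta$ times the diameter of the set of subgradients. For the representation by essential affine pieces, this relaxed test is solvable in polynomial time if $\delta$ is at least a threshold, and is NP-hard otherwise. The threshold is $1/K$ for sums of maxima of three or more affine functions and for linear programming value functions. It is attained by the $\epsilon$-subdifferential, the set that the surrogate was designed to avoid. For sums of maxima of two affine functions, such as $\norm{Ax-b}_1$, the threshold is $\max\{1/(K+1),\,2/K-1\}$ and is attained by a smaller set. Both optimal tests preserve inner loop termination and criticality of cluster points.
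\end{abstract}

\noindent\textbf{Keywords:} DC programming, stopping criterion, $\epsilon$-subdifferential, polyhedral function, hardness of approximation

\section{Introduction}\label{sec:intro}
A difference-of-convex (DC) program asks to
\begin{equation*}
(\mathrm{DCP})\quad \underset{x\in\Real^n}{\text{minimize}}\;\; f(x)\coloneqq g(x)-h(x),
\end{equation*}
with $g$ and $h$ convex. Given $x_k$ and $u_k\in\partial h(x_k)$, the proximal linearized DC algorithm obtains its next iterate from
\begin{equation*}
(\mathrm{PP})\quad \underset{z\in\Real^n}{\text{minimize}}\;\; g(z)-\innerp{u_k}{z-x_k}+\frac{1}{2\lambda}\norm{z-x_k}^2 .
\end{equation*}
When (PP) is solved iteratively, one needs a rule for stopping the inner loop.

Zhang and Yamada \cite{zy} showed that a rule based on the subdifferential, such as that of \cite{souza}, may never stop a convergent inner solver. Their algorithm, tPLDCA, examines $z_{-1}=x_k$ and then the inner iterates $z_0,z_1,\dots$. It takes as $x_{k+1}$ the first of these points $z$ with
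\begin{align}
g(x_k)-g(z)-\innerp{u_k}{x_k-z}&\geq \frac{1-\sigma}{\lambda}\norm{z-x_k}^2,\label{eq:descent}\\
\dist\left(u_k,\partial_{\zeta_k}g(z)\right)&\leq\theta\norm{z-x_k},\label{eq:conceptual}
\end{align}
where $\sigma\in(0,1)$, $\theta>1/\lambda$ and $0<\zeta_k\to0$. This rule stops every convergent solver. Since the $\epsilon$-subdifferential in \eqref{eq:conceptual} may be hard to handle, they assume that $g=\max\{g_1,\dots,g_p\}$ with smooth convex pieces, introduce the \emph{$\epsilon$-strict subdifferential}
\begin{equation}\label{eq:strict}
\hat\partial_\epsilon g(z)\coloneqq\Conv\{\nabla g_i(z)\mid g_i(z)\geq g(z)-\epsilon\},
\end{equation}
and replace \eqref{eq:conceptual} by
\begin{equation}\label{eq:test}
\dist\big(u_k,\hat\partial_{\zeta_k}g(z)\big)\leq\theta\norm{z-x_k}.
\end{equation}
The set \eqref{eq:strict} also underlies the minimax methods of Dem'yanov and Malozemov \cite{dm}.

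If the $p$ pieces are listed, \eqref{eq:test} is a quadratic program with at most $p$ variables. Polyhedral functions are among the intended applications \cite[Remark 3]{zy}, but the common ones have too many pieces to list. The $\ell_1$-norm, for instance, has $2^n$. This raises the question of whether \eqref{eq:test}, or a good approximation of it, can be checked in time polynomial in the length of a formula for $g$.

To our knowledge, the complexity of \eqref{eq:test} has not been studied. Tian and So \cite{ts} proved that testing Fr\'echet and Clarke stationarity of piecewise affine functions is hard, and Ye \cite{ye} studied its parameterized complexity. Hardness there comes from nonconvexity, whereas \eqref{eq:test} involves a single convex function. The closest results are in polyhedral computation. Membership in a knapsack polytope is NP-complete \cite{cz}, as is the existence of a vertex with a prescribed objective value \cite{ckm}. Circulation polyhedra have been used to prove hardness of other questions about vertices \cite{kbbeg,begt}. These results do not determine how well the set \eqref{eq:strict} can be approximated.

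We answer the question as follows.
\begin{enumerate}
\item[(a)] The test \eqref{eq:test} is NP-hard for $g=\norm{\cdot}_1$. This holds for every representation by smooth convex pieces in which no piece can be deleted and the curvature is at most exponential in a polynomial of $n$ (Theorem \ref{thm:l1}).

\item[(b)] We relax the test by a factor $K$ in the tolerance and by $\delta D(g)$ in the residual, where $D(g)$ is the diameter of the set of subgradients. For polyhedral $g$ represented by its essential affine pieces, we locate the exact boundary between polynomial time and NP-hardness, for every fixed $K\geq1$ (Theorem \ref{thm:main}). It is
\begin{equation}\label{eq:thresholds}
\delta_2(K)\coloneqq\max\Big\{\frac1{K+1},\,\frac2K-1\Big\}
\qquad\text{or}\qquad
\delta_3(K)\coloneqq\frac1K .
\end{equation}
The first applies to sums of maxima of two affine functions, and changes branch at $K=\sqrt2$. The second applies to sums of maxima of three or more, and to linear programming value functions.

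\item[(c)] In each case a single test attains the threshold for all $K$ and preserves the guarantees of tPLDCA (Sec.~\ref{sec:upper} and \ref{sec:impl}). For $\delta_3$, it is the original test \eqref{eq:conceptual}.
\end{enumerate}
These results are consistent with \cite{zy}, which makes no claim about running time. They show that the dependence of its implementation on the number of pieces cannot be removed unless $\mathrm P=\mathrm{NP}$.

Sec.~\ref{sec:prelim} fixes the computational model. Sec.~\ref{sec:exact} treats the exact test. Sec.~\ref{sec:upper} gives the polynomial-time tests and Sec.~\ref{sec:lower} the matching lower bounds. Sec.~\ref{sec:impl} returns to tPLDCA, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\Ball$ for its closed unit ball, $e_j$ for the coordinate vectors, $\one$ for the all-ones vector, $\one_C$ for the indicator vector of a set $C$, and $t_+\coloneqq\max\{t,0\}$. For convex $g:\Real^n\to\Real$,
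\[
\partial_\epsilon g(z)\coloneqq\{s\in\Real^n\mid (\forall x\in\Real^n)\;\; g(x)\geq g(z)+\innerp{s}{x-z}-\epsilon\}.
\]
The \emph{deficit} of a piece $g_i$ at $z$ is $g(z)-g_i(z)$. By \cite[Prop. 5.3]{zy},
\begin{equation}\label{eq:sandwich}
\partial g(z)\subset\hat\partial_\epsilon g(z)\subset\partial_\epsilon g(z).
\end{equation}

\begin{definition}[Essential pieces]
Let $g:\Real^n\to\Real$ be convex and polyhedral. An affine function is an \emph{essential piece} of $g$ if it equals $g$ on a nonempty open set. We denote by $D(g)$ the diameter of the set of gradients of the essential pieces, which is also the diameter of the set of all subgradients of $g$.
\end{definition}

Such a function is the maximum of its essential pieces, and every representation by finitely many affine pieces contains all of them. From now on, \emph{$\hat\partial_\epsilon g$ refers to the representation by essential pieces}. For other representations we write $\tilde\partial_\epsilon g$ for the set \eqref{eq:strict}.

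\subsection{Problem Setup}
All input data are rational, and running time is measured in the Turing model. We consider the following descriptions of $g$.
\begin{itemize}
\item $\cM_q$: a sum of maxima, each of at most $q$ distinct affine functions. The class $\cM_2$ contains $\norm{Ax-b}_1$, the hinge loss and anisotropic total variation.
\item $\cL$: a linear programming value function
\begin{equation}\label{eq:lp}
g(x)=\max_{w\in W}\;\innerp{Bw}{x}-\innerp{c}{w},
\end{equation}
where $W$ is a nonempty polytope given by linear inequalities. Taking for $W$ a product of simplices shows that $\cM_q\subset\cL$.
\end{itemize}

\begin{remark}[Essential pieces of a sum of maxima]\label{rem:generic}
For $g\in\cM_q$, call a point \emph{generic} if each maximum is attained there by only one of its affine functions, which we call \emph{selected}. Generic points form a dense open set, and near each of them $g$ is the sum of the selected functions. Hence these sums are exactly the essential pieces. The deficit of such a piece is the sum of the deficits of the selected functions within their own maxima.
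\end{remark}

\begin{definition}[Relaxed test]\label{def:test}
Fix $K\geq1$ and $\delta\geq0$. An input of $\Test(K,\delta)$ consists of $g$, points $z,u\in\Real^n$, and numbers $\zeta>0$ and $\tau\geq0$. An algorithm must
\begin{align*}
\text{accept if}\quad&\dist\big(u,\hat\partial_{\zeta}g(z)\big)\leq\tau,\\
\text{reject if}\quad&\dist\big(u,\hat\partial_{K\zeta}g(z)\big)>\tau+\delta D(g).
\end{align*}
In the remaining cases either answer is allowed.
\end{definition}

Thus the algorithm passes every point that \eqref{eq:test} passes, and certifies a weaker form of \eqref{eq:test}. The exact test is $\Test(1,0)$. We call the problem NP-hard if a polynomial-time reduction maps the positive instances of an NP-hard problem to inputs that must be accepted, and the negative ones to inputs that must be rejected.

The case $\tau=0$ is the check of $z_{-1}=x_k$, at which \eqref{eq:descent} holds trivially. It occurs in every inner loop, whatever the inner solver and the value of $\theta$.

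We use the following known results.
\begin{enumerate}
\item[(F1)] Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{ktk}.
\item[(F2)] \emph{Partition.} Given a vector $a$ of positive integers, it is NP-hard to decide whether $\innerp{s}{a}=0$ for some $s\in\{\pm1\}^n$ \cite{karp}.
\item[(F3)] \emph{Hitting set.} Fix any constant $R\geq1$. Given a family $\cE$ of nonempty subsets of $\{1,\dots,m\}$ and an integer $1\leq r\leq m$, call a subset \emph{hitting} if it meets every member of $\cE$. It is NP-hard to distinguish whether some hitting set has size at most $r$, or all hitting sets have size greater than $Rr$. This is the set cover theorem of \cite{bglr}, with sets and elements exchanged.
\item[(F4)] \emph{Two disjoint paths.} Given a directed graph with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \cite{fhw}.
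\end{enumerate}

\section{Complexity of the Exact Test}\label{sec:exact}
The set \eqref{eq:strict} depends on the representation, and \cite{zy} permits curved pieces. We first show that, for positively homogeneous polyhedral functions, curved pieces make little difference near the origin.

\begin{definition}[Regular representations]\label{def:regular}
A representation $g=\max\{g_1,\dots,g_p\}$ by differentiable convex functions is \emph{$\Lambda$-regular} if deleting any piece changes the maximum, and every $\nabla g_i$ is $\Lambda$-Lipschitz on $\Ball$. A \emph{regular scheme} for a class of functions assigns to each member a $2^{\pi(L)}$-regular representation. Here $\pi$ is a fixed polynomial with nonnegative integer coefficients, and $L$ is the description length of the function ($L=n$ for the $\ell_1$-norm).
\end{definition}

The essential pieces form a regular scheme with $\Lambda=1$.

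\begin{lemma}[Rigidity near the origin]\label{lem:rigid}
Let $g$ be convex, polyhedral and positively homogeneous, and fix a $\Lambda$-regular representation. Let $a\in\Real^n$ and $\epsilon,t>0$ with $t\norm a\leq1$, and put $\eta\coloneqq\Lambda t\norm a$. Then
\[
\hat\partial_\epsilon g(a)\subset\tilde\partial_{t\epsilon}g(ta)+\eta\Ball,
\qquad
\tilde\partial_{t\epsilon}g(ta)\subset\hat\partial_{\epsilon+\eta\norm a/2}\,g(a)+\eta\Ball .
\]
\end{lemma}
\begin{proof}
The essential pieces are linear. Let $V$ be the set of their gradients. Suppose that $g_i=\innerp{v}{\cdot}$ on a nonempty open set, with $v\in V$. Convexity gives $g_i\geq\innerp{v}{\cdot}$ everywhere, while $g_i(0)\leq g(0)=0$. Hence $g_i-\innerp{v}{\cdot}$ attains its minimum value $0$ at the origin, so $g_i(0)=0$ and $\nabla g_i(0)=v$.

Every $i$ occurs in such a pair $(i,v)$. Indeed, $g_i$ cannot be deleted, so it equals $g$ on a nonempty open set, and $g$ equals an essential piece on a nonempty open subset of it. Every $v\in V$ occurs too. Indeed, an open ball on which $g=\innerp{v}{\cdot}$ is covered by the finitely many closed sets $\{g_i=g\}$, one of which must contain a smaller ball inside it.

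Therefore the vectors $v_i\coloneqq\nabla g_i(0)$ range exactly over $V$, and
\[
\norm{\nabla g_i(ta)-v_i}\leq\eta,\qquad
0\leq g_i(ta)-t\innerp{v_i}{a}\leq t\eta\norm a/2 .
\]
With $d_i\coloneqq g(a)-\innerp{v_i}{a}$, the deficit of $g_i$ at $ta$ thus lies between $t(d_i-\eta\norm a/2)$ and $td_i$. Both inclusions follow.
\end{proof}

For the $\ell_1$-norm, \eqref{eq:strict} is an affine image of a knapsack polytope. Once this is observed, part (a) below is essentially the known hardness of membership in such polytopes \cite{cz}. We give the argument because part (b) builds on it.

\begin{theorem}[The $\ell_1$-norm]\label{thm:l1}
Let $g=\norm{\cdot}_1$ on $\Real^n$.
\begin{enumerate}
\item[(a)] Given $z$ and $\zeta$, it is NP-hard to decide whether $0\in\hat\partial_\zeta g(z)$.
\item[(b)] For every regular scheme, given $z,u$ and $\zeta$, it is NP-hard to decide whether $u\in\tilde\partial_\zeta g(z)$.
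\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $a$ be an instance of (F2) and $A\coloneqq\norm a_1$. We may assume that all $a_j\leq A/2$, since otherwise the answer is negative. The piece $\innerp{s}{\cdot}$ has the integer deficit $A-\innerp sa$ at $a$. Hence
\[
\hat\partial_\epsilon g(a)=Q\coloneqq\Conv\{s\in\{\pm1\}^n\mid\innerp sa\geq0\}
\qquad(A\leq\epsilon<A+1).
\]
If $\innerp sa=0$ for some sign vector $s$, then $\pm s\in Q$ and $0\in Q$. Otherwise $\innerp{\cdot}{a}\geq1$ on $Q$, and $0\notin Q$.

(b) The set $Q$ contains $\one$ and all $\one-2e_j$. It therefore contains the cube $[1-2/n,1]^n$, and so the ball of radius $1/n$ around $(1-1/n)\one$. Put
\[
u\coloneqq\frac{1-1/n}{2A}\,\one,\qquad t\coloneqq\frac1{4n\Lambda A^2},\qquad z\coloneqq ta,\qquad\zeta\coloneqq tA,
\]
where $\Lambda=2^{\pi(n)}$. These data have polynomial length. By Lemma \ref{lem:rigid}, the Hausdorff distance between $Q$ and $\tilde\partial_\zeta g(z)$ is at most $1/(4nA)$.

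If $0\in Q$, then $u+\frac1{2nA}\Ball\subset Q$ by convexity. Comparing support functions gives $u\in\tilde\partial_\zeta g(z)$. If $0\notin Q$, then $\innerp ua\leq1/2$ gives $\dist(u,Q)\geq1/(2A)$, and so $u\notin\tilde\partial_\zeta g(z)$.
\end{proof}

In particular, when tPLDCA with the test \eqref{eq:test} is applied to $g=\norm{\cdot}_1$ and $h=0$, it is NP-hard to decide whether $x_1=x_0$.

Knapsack problems admit approximation schemes \cite{ik}, so one may hope that some freedom in $\zeta$ removes the difficulty. The next example shows that this fails in $\cM_2$.

\begin{example}\label{ex:stable}
Let $G$ be a graph on $\{1,\dots,n\}$ with edge set $E$, let $M>n/2$, and define
\[
g(x)\coloneqq\sum_{i=1}^n(x_i-1)_++M\sum_{ij\in E}(x_i+x_j-2)_+ .
\]
Consider a generic point $x$ whose piece has deficit less than $2M$ at $0$. No edge term is positive at $x$, so $I=\{i\mid x_i>1\}$ is a stable set. The piece has gradient $\one_I$ and deficit $|I|$. Conversely, every stable set $I$ arises from the point with $x_i=2$ on $I$ and $x_i=-1$ elsewhere. Thus $\hat\partial_\epsilon g(0)$ is the stable set polytope of $G$ for all $\epsilon\in[n,2M)$.

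There are graphs for which every linear extended formulation of this polytope has $2^{\Omega(n/\log n)}$ inequalities \cite{gjw}. For any $K$, taking $2M>Kn$ gives a function for which no set between $\hat\partial_ng(0)$ and $\hat\partial_{Kn}g(0)$ has a linear description of polynomial size, even with auxiliary variables. This needs no complexity assumption.
\end{example}

This is why Definition \ref{def:test} also relaxes the residual.

\section{Two Polynomial-Time Tests}\label{sec:upper}
Suppose that a closed set $S$ satisfies
\begin{equation}\label{eq:relax}
\hat\partial_\zeta g(z)\subset S\subset\hat\partial_{K\zeta}g(z)+\delta D(g)\Ball .
\end{equation}
Then accepting exactly when $\dist(u,S)\leq\tau$ is a correct answer to $\Test(K,\delta)$. By (F1), this takes polynomial time if $S$ is an affine image of a polytope whose inequalities can be computed in polynomial time. The value $D(g)$ is not needed. We give two such sets.

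\subsection{Linear Programming Value Functions}
Formula \eqref{eq:esub} below is standard; see \cite[Ch. XI]{hul}.

\begin{proposition}\label{pp:upper3}
For $g\in\cL$ and every $K\geq1$, the set $S=\partial_\zeta g(z)$ satisfies \eqref{eq:relax} with $\delta=1/K$. Moreover, $\Test(K,1/K)$ is solvable in polynomial time on $\cL$.
\end{proposition}
\begin{proof}
For $g$ as in \eqref{eq:lp}, linear programming duality gives
\[
\inf_{x}\{g(x)-\innerp{s}{x-z}\}=\max\{\innerp{Bw}{z}-\innerp cw\mid w\in W,\ Bw=s\},
\]
with $\max\emptyset=-\infty$. Consequently
\begin{equation}\label{eq:esub}
\partial_\zeta g(z)=\{Bw\mid w\in W,\ \innerp{Bw}{z}-\innerp cw\geq g(z)-\zeta\}.
\end{equation}
This description can be computed in polynomial time. By \eqref{eq:sandwich}, it remains to prove the second inclusion in \eqref{eq:relax}.

Apply \eqref{eq:esub} to the representation by essential pieces, with $W$ a simplex. It shows that every $s\in\partial_\zeta g(z)$ is a convex combination $\sum_iw_iv_i$ of gradients of essential pieces whose deficits satisfy $\sum_iw_id_i\leq\zeta$. The pieces with $d_i>K\zeta$ carry total weight at most $1/K$. Move this weight to a piece of deficit zero. The resulting vector lies in $\hat\partial_{K\zeta}g(z)$ and is within $D(g)/K$ of $s$.
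\end{proof}

\subsection{Sums of Maxima of Two Affine Functions}
Given $g\in\cM_2$ and $z$, we can compute in polynomial time an expression
\begin{equation}\label{eq:normal}
g(x)=g(z)+\innerp{a_0}{x-z}+\sum_{j=1}^m\big(\innerp{a_j}{x-z}-d_j\big)_+
\end{equation}
in which $a_j\neq0$ and $d_j\geq0$ for $j\geq1$, and the hyperplanes $\{x\mid\innerp{a_j}{x-z}=d_j\}$ are distinct. To do so, subtract from each maximum a member that attains it at $z$. Then merge the terms with a common hyperplane, using $(-t)_+=t_+-t$ where necessary. Put $J\coloneqq\{j\geq1\mid d_j\leq\zeta\}$ and
\begin{equation}\label{eq:trunc}
S_\zeta(z)\coloneqq a_0+\Big\{\sum_{j\in J}w_ja_j\;\Big|\; w\in[0,1]^J,\ \sum_{j\in J}w_jd_j\leq\zeta\Big\}.
\end{equation}
Without the restriction to $J$, this set would be $\partial_\zeta g(z)$.

The next proof uses the greedy order for the continuous knapsack problem \cite{dantzig}. This is also the order in which a ray from $z$ crosses the hyperplanes, so the greedy solutions correspond to essential pieces.

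\begin{proposition}\label{pp:upper2}
For $g\in\cM_2$ and every $K\geq1$, the set $S_\zeta(z)$ is contained in $\partial_\zeta g(z)$ and satisfies \eqref{eq:relax} with $\delta=\delta_2(K)$. Hence $\Test(K,\delta_2(K))$ is solvable in polynomial time on $\cM_2$.
\end{proposition}
\begin{proof}
Subtracting an affine function, we may assume $a_0=0$. Since $t_+\geq wt$ for $w\in[0,1]$, we have $S_\zeta(z)\subset\partial_\zeta g(z)$. By Remark \ref{rem:generic}, an essential piece has gradient $\sum_{j\in F}a_j$ and deficit $\sum_{j\in F}d_j$ for some index set $F$. If the deficit is at most $\zeta$, then $F\subset J$. This proves the first inclusion in \eqref{eq:relax}.

For the second, write $D=D(g)$. By continuity of support functions, it suffices to prove, for a dense set of unit vectors $p$ and all $s\in S_\zeta(z)$, that
\begin{equation}\label{eq:support}
\innerp sp\leq\max_{v\in\hat\partial_{K\zeta}g(z)}\innerp vp+\delta_2(K)D .
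\end{equation}
The vectors $a_j/d_j$ with $d_j>0$ are distinct. We may therefore assume that all $\beta_j\coloneqq\innerp{a_j}{p}$ are nonzero, and that the ratios $\beta_j/d_j$ with $d_j>0$ are distinct.

Number the terms so that $\beta_j>0$ exactly for $j\leq N$, and $d_1/\beta_1\leq\dots\leq d_N/\beta_N$. Let $N_0$ be the number of indices $j\leq N$ with $d_j=0$. On the ray $z+tp$, $t>0$, the term $j$ is positive exactly when $j\leq N$ and $t>d_j/\beta_j$. Hence, for each $i$ with $N_0\leq i\leq N$, there is an essential piece with gradient and deficit
\[
v_i\coloneqq\sum_{j\leq i}a_j,\qquad b_i\coloneqq\sum_{j\leq i}d_j .
\]
Far along the opposite ray, the gradient $v$ of $g$ satisfies $\innerp vp=\sum_{j>N}\beta_j\leq0$. Comparing it with $v_N$ gives
\begin{equation}\label{eq:width}
D\geq\sum_{j\leq N}\beta_j .
\end{equation}

Let $i\leq N$ be the largest index with $b_i\leq K\zeta$. Then $i\geq N_0$ and $v_i\in\hat\partial_{K\zeta}g(z)$. Write $s=\sum_{j\in J}w_ja_j$ as in \eqref{eq:trunc}, and put $\Delta\coloneqq\innerp{s-v_i}{p}$. We may assume $\Delta>0$. Since $0\leq w_j\leq1$,
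\begin{equation}\label{eq:remaining}
\Delta\leq\sum_{j\in J,\ i<j\leq N}\beta_j .
\end{equation}
In particular $i<N$, so $b_{i+1}>K\zeta$ and $d_{i+1}>0$. Put $\varrho\coloneqq\beta_{i+1}/d_{i+1}$. The number $\beta_j-\varrho d_j$ is nonnegative for $j\leq i+1$ and nonpositive for $j\geq i+1$. Thus
\[
\innerp sp-\varrho\zeta\leq\sum_{j\in J}w_j(\beta_j-\varrho d_j)\leq\innerp{v_i}{p}-\varrho b_i ,
\]
and we obtain
\begin{equation}\label{eq:greedy}
\Delta\leq\varrho(\zeta-b_i),\qquad \sum_{j\leq i+1}\beta_j\geq\varrho b_{i+1}>K\varrho\zeta .
\end{equation}
\begin{enumerate}
\item[(I)] If $d_{i+1}>\zeta$, then $i+1\notin J$, so the sums in \eqref{eq:remaining} and \eqref{eq:greedy} have no common index. By \eqref{eq:width}, $D\geq K\varrho\zeta+\Delta\geq(K+1)\Delta$.
\item[(II)] If $d_{i+1}\leq\zeta$, then $b_i>(K-1)\zeta$, so $0<\Delta<(2-K)\varrho\zeta$. By \eqref{eq:width} and \eqref{eq:greedy}, $\varrho\zeta<D/K$. Hence $\Delta<(2/K-1)D$.
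\end{enumerate}
In both cases \eqref{eq:support} holds.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
\subsection{Sums of Maxima}
We now show that neither proposition can be improved. Our construction contains a piece with a distinctive gradient, whose region can be reached from $z$ at small deficit only through a small hitting set. Hitting sets have been encoded by linear inequalities in a similar way in the study of learning halfspaces \cite{hsv}.

\begin{proposition}\label{pp:lower}
Let $q\in\{2,3\}$, $K\geq1$ and $0\leq\delta<\delta_q(K)$. Then $\Test(K,\delta)$ is NP-hard on $\cM_q$. This holds even if $\tau=0$, the function $g-\innerp u\cdot$ is bounded below, and all numerators and denominators in the input are polynomially bounded.
\end{proposition}
\begin{proof}
(I) \emph{Construction.} Let $\kappa\in(0,1/2)$ and $\alpha>0$ be rational constants, with $\alpha>1$ if $q=3$. They will be chosen in (IV), depending only on $q,K,\delta$. Put $\zeta\coloneqq1+2\kappa$ and fix an integer $M>K\zeta$. Take an instance $(\cE,m,r)$ of (F3) with $R=M/\kappa$, and set
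\[
n\coloneqq m+2,\qquad\mu\coloneqq\frac{\kappa}{n(M|\cE|+2)} .
\]
For $x=(t,y_0,y_1,\dots,y_m)\in\Real^n$, define the affine functions
\[
T\coloneqq t-1,\quad Y_0\coloneqq\mu y_0-(m+1),\quad Y_i\coloneqq\mu y_i-1\ \ (1\leq i\leq m),\quad H\coloneqq T+\frac{\kappa Y_0}{m+1}.
\]
Let $\varphi_2\coloneqq(\alpha T)_++H_+$ and $\varphi_3\coloneqq\max\{0,\alpha T,H\}$. The input is
\begin{equation}\label{eq:gadget}
g\coloneqq\varphi_q+\frac\kappa r\sum_{i=1}^m(Y_i)_++M\sum_{E\in\cE}\Big(Y_0-\sum_{i\in E}Y_i\Big)_++\mu\sum_{j=1}^n(x_j)_+\in\cM_q,
\end{equation}
together with $z\coloneqq0$, $u\coloneqq(1-\kappa)e_1+\mu\one$, the tolerance $\zeta$ and $\tau\coloneqq0$.

Near the origin only the last sum in \eqref{eq:gadget} is nonzero, so
\begin{equation}\label{eq:cube}
[0,\mu]^n=\partial g(0)\subset\hat\partial_\zeta g(0).
\end{equation}
Selecting the zero function in a maximum contributes nothing to the deficit at $0$. The other selections contribute as follows.
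\begin{center}
\begin{tabular}{lccccc}
\toprule
selected term & $\alpha T$ & $H$ & $Y_i$ & term of $E\in\cE$ & $x_j$\\
\midrule
deficit & $\alpha$ & $1+\kappa$ & $\kappa/r$ & $M(m+1-|E|)\geq M$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The gradient of an essential piece has the form $ae_1+\xi$, where $a$ is the coefficient of $t$ contributed by $\varphi_q$, and
\[
\norm\xi\leq\norm\xi_1\leq\mu\big(1+m+M|\cE|(m+1)+n\big)\leq\kappa .
\]
We have $0\leq a\leq A_q$, where $A_2\coloneqq\alpha+1$ and $A_3\coloneqq\alpha$. Hence
\begin{equation}\label{eq:diam}
D(g)\leq A_q+2\kappa .
\end{equation}

\noindent(II) \emph{Positive instances.} Let $C$ be any hitting set, and consider the point at which
\[
T=-\frac{\kappa}{2(m+1)},\qquad Y_0=1,\qquad
Y_i=\begin{cases}m+1,&i\in C,\\-1/2,&i\in\{1,\dots,m\}\setminus C.\end{cases}
\]
All its coordinates are positive, $T<0<H$, and $\sum_{i\in E}Y_i\geq m+1-(m-1)/2>Y_0$ for every $E\in\cE$. The point is therefore generic. Its piece has deficit $1+\kappa+\kappa|C|/r$ and gradient
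\[
v=e_1+\mu\one+\xi_C,\qquad
\xi_C\coloneqq\Big(0,\ \frac{\kappa\mu}{m+1},\ \frac{\kappa\mu}{r}\one_C\Big)\in[0,\kappa\mu]^n .
\]
We can write
\begin{equation}\label{eq:combination}
u=(1-\kappa)v+\kappa\Big(\mu\one-\frac{1-\kappa}{\kappa}\,\xi_C\Big),
\end{equation}
and the vector in the last parentheses belongs to the cube \eqref{eq:cube}. If $|C|\leq r$, the deficit is at most $\zeta$. Then $u\in\hat\partial_\zeta g(0)$, and the input must be accepted.

For every instance, \eqref{eq:combination} with $C=\{1,\dots,m\}$ shows that $u$ is a convex combination of gradients of affine minorants of $g$. Thus $g-\innerp u\cdot$ is always bounded below.

\medskip
\noindent(III) \emph{Negative instances.} Suppose that all hitting sets have size greater than $Rr$. We claim that an essential piece that selects $H$ but not $\alpha T$ has deficit greater than $K\zeta$.

Consider a generic point with this selection. If $q=2$, then $T<0<H$ there. If $q=3$, then $H>\max\{0,\alpha T\}\geq T$. In both cases $H>T$, that is, $Y_0>0$. If the term of some $E\in\cE$ is positive, the deficit is at least $M>K\zeta$. Otherwise $\sum_{i\in E}Y_i\geq Y_0>0$ for all $E\in\cE$, so $C=\{i\geq1\mid Y_i>0\}$ is a hitting set. The deficit is then at least $\kappa|C|/r>\kappa R=M$. This proves the claim.

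The first coordinate of $u$ is at least $1-\kappa$, and that of a gradient $ae_1+\xi$ is at most $a+\kappa$. If $\alpha>K\zeta$, a piece of deficit at most $K\zeta$ selects neither $\alpha T$ nor, by the claim, $H$. Then $a=0$, and
\begin{equation}\label{eq:gapA}
\dist\big(u,\hat\partial_{K\zeta}g(0)\big)\geq1-2\kappa .
\end{equation}
If $q=2$ and $\alpha>K\zeta-1$, such a piece cannot select both $\alpha T$ and $H$. By the claim it does not select $H$ at all. Then $a\leq\alpha$, and
\begin{equation}\label{eq:gapB}
\dist\big(u,\hat\partial_{K\zeta}g(0)\big)\geq1-\alpha-2\kappa .
\end{equation}

\noindent(IV) \emph{Choice of constants.} Take a rational $\alpha\in(K\zeta,K\zeta+\kappa)$. As $\kappa\to0$, the ratio of the bounds in \eqref{eq:gapA} and \eqref{eq:diam} tends to $1/K$ for $q=3$, and to $1/(K+1)$ for $q=2$. For $q=2$ we may instead take a rational $\alpha\in(K\zeta-1,K\zeta-1+\kappa)$. The ratio of the bounds in \eqref{eq:gapB} and \eqref{eq:diam} then tends to $(2-K)/K$.

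Since $\delta<\delta_q(K)$, one of these choices, with $\kappa$ small enough, makes the ratio greater than $\delta$. Every negative instance must then be rejected. As $\kappa,\alpha,M$ are constants, all numerators and denominators in the input are polynomially bounded in $m$ and $|\cE|$.
\end{proof}

The three propositions together give our main result.

\begin{theorem}[Sharp thresholds]\label{thm:main}
Fix $K\geq1$ and $\delta\geq0$, and let the $\epsilon$-strict subdifferential be formed from the essential pieces. Define
\[
\delta^*\coloneqq
\begin{cases}
2/K-1,&\text{for }\cM_2\text{ and }1\leq K\leq\sqrt2,\\
1/(K+1),&\text{for }\cM_2\text{ and }K\geq\sqrt2,\\
1/K,&\text{for }\cM_q\text{ with }q\geq3,\text{ and for }\cL.
\end{cases}
\]
On each of these classes, the following hold:
\begin{enumerate}
\item[(a)] If $\delta\geq\delta^*$, then $\Test(K,\delta)$ is solvable in polynomial time.
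\item[(b)] If $\delta<\delta^*$, then $\Test(K,\delta)$ is strongly NP-hard, even for $\tau=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality $2/K-1\geq1/(K+1)$ is equivalent to $K^2\leq2$, so $\delta^*$ agrees with \eqref{eq:thresholds}. For $q\geq3$ we have $\cM_3\subset\cM_q\subset\cL$. Hence (a) follows from Propositions \ref{pp:upper3} and \ref{pp:upper2}, and (b) from Proposition \ref{pp:lower}.
\end{proof}

Because (b) holds with $\tau=0$, it applies to mere membership tests. Unless $\mathrm P=\mathrm{NP}$, no surrogate with polynomial-time membership satisfies \eqref{eq:relax} throughout $\cM_3$ with a smaller $\delta$ than $\partial_\zeta g(z)$ does, for even one value of $K$.

\subsection{A Lower Bound for All Regular Representations}
Proposition \ref{pp:lower} depends on the choice of pieces. One could represent a sum of maxima by all sums of its members, including those that are never active. This enlarges the set \eqref{eq:strict}. Theorem \ref{thm:l1}(a) still applies to that convention, but the proof of Proposition \ref{pp:lower} does not. We therefore also prove the bound $1/K$ for a family whose defining formula has no redundant pieces.

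Consider a directed graph with arcs $1,\dots,n$, positive arc weights $c_j$ and at least one cycle. Its \emph{maximum cycle mean} is
\begin{equation}\label{eq:cycle}
g(x)\coloneqq\max_C\innerp{v_C}{x},\qquad v_C\coloneqq\frac{\sum_{j\in C}c_je_j}{\sum_{j\in C}c_j},
\end{equation}
where $C$ ranges over the simple directed cycles. Each cycle $C$ gives an essential piece, since it is the only maximizer at $x=\one_C$. The $v_C$ are probability vectors, so $D(g)\leq\sqrt2$. Nonnegative circulations decompose into cycles. Hence $g$ has the form \eqref{eq:lp}, with $W$ the set of nonnegative circulations satisfying $\sum_jc_jw_j=1$, and Proposition \ref{pp:upper3} applies. The use of cycles to obtain hard questions about vertices follows \cite{kbbeg,begt}.

\begin{theorem}[Maximum cycle means]\label{thm:cycle}
Let $K\geq1$ and $0\leq\delta<1/K$. Then $\Test(K,\delta)$ is NP-hard for the functions \eqref{eq:cycle}. It remains NP-hard if $\hat\partial$ in Definition \ref{def:test} is replaced by the $\tilde\partial$ of any regular scheme.
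\end{theorem}
\begin{proof}
It suffices to prove the second statement. Choose rationals $b\in(\delta,1/K)$ and $\kappa>0$ with
\begin{equation}\label{eq:constants}
K(b+\kappa)+2\kappa<1,\qquad\sqrt2\,(b-\delta)>5\kappa .
\end{equation}
To an instance of (F4), add three new arcs $(t_2,s_1)$, $(t_1,s_2)$ and $(s_1,t_2)$, numbered $1,2,3$. Arcs $1$ and $3$ form a cycle. Some simple cycle contains both arcs $1$ and $2$ if and only if the instance is positive. Put $c_1\coloneqq1-b$, $c_2\coloneqq b$ and $c_j\coloneqq\kappa(1-b)/n$ for $j\geq3$. With $\Lambda=2^{\pi(L)}$, set
\[
t\coloneqq\kappa/\Lambda,\qquad z\coloneqq te_1,\qquad u\coloneqq(1-b)e_1+be_2,\qquad\zeta\coloneqq t(b+\kappa),\qquad\tau\coloneqq3\kappa .
\]
We use Lemma \ref{lem:rigid} with $a=e_1$, so that $\eta=\kappa$. A cycle containing arc $1$ but not arc $2$ satisfies
\begin{equation}\label{eq:onlyone}
\innerp{v_C}{e_1-e_2}=\innerp{v_C}{e_1}\geq\frac1{1+\kappa}\geq1-\kappa .
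\end{equation}
Such a cycle exists, so $1-\kappa\leq g(e_1)\leq1$.

(I) Suppose that a cycle $C$ contains arcs $1$ and $2$. Then $v_C=(u+\xi)/(1+\norm\xi_1)$ with $\xi\geq0$ and $\norm\xi_1\leq\kappa$, so $\norm{v_C-u}\leq2\kappa$. Its deficit at $e_1$ is at most $1-(1-b)/(1+\kappa)\leq b+\kappa$. Lemma \ref{lem:rigid} gives $\dist(u,\tilde\partial_\zeta g(z))\leq3\kappa$, and the input must be accepted.

(II) Suppose that no cycle contains both arcs, and put $\epsilon\coloneqq K(b+\kappa)+\kappa/2$. By \eqref{eq:constants}, a cycle avoiding arc $1$ has deficit $g(e_1)\geq1-\kappa>\epsilon$ at $e_1$. By \eqref{eq:onlyone}, it follows that $\innerp{\cdot}{e_1-e_2}\geq1-\kappa$ on $\hat\partial_\epsilon g(e_1)$. Since $\innerp{u}{e_1-e_2}=1-2b$, Lemma \ref{lem:rigid} and \eqref{eq:constants} give
\[
\dist\big(u,\tilde\partial_{K\zeta}g(z)\big)\geq\frac{2b-\kappa}{\sqrt2}-\kappa\geq\sqrt2\,b-2\kappa>3\kappa+\sqrt2\,\delta\geq\tau+\delta D(g).
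\]
The input must be rejected.
\end{proof}

\begin{remark}
The values $b=1/(2K)$, $\kappa=b/20$ and $\delta=1/(4K)$ satisfy \eqref{eq:constants}. With them, the reduction stays polynomial when $K$ is an integer given in binary. Thus even an exponentially large factor in the tolerance does not make the test with $\delta=0$ tractable, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{An Implementation of tPLDCA with Polynomial-Time Tests}\label{sec:impl}
Both optimal sets of Sec.~\ref{sec:upper} lie between $\hat\partial_\zeta g(z)$ and $\partial_\zeta g(z)$. This is enough for the arguments of \cite{zy} to apply.

\begin{proposition}\label{pp:impl}
Let $g\in\cL$, let $h:\Real^n\to\Real$ be convex, and suppose that $g-h$ is bounded below. Let $S_k(z)$ be $\partial_{\zeta_k}g(z)$ or, if $g\in\cM_2$, the set $S_{\zeta_k}(z)$ of \eqref{eq:trunc}. Run tPLDCA with $u_k\in\partial h(x_k)$, with inner iterates converging to the solution of (PP), and with \eqref{eq:conceptual} replaced by
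\begin{equation}\label{eq:newtest}
\dist(u_k,S_k(z))\leq\theta\norm{z-x_k}.
\end{equation}
Then the following hold:
\begin{enumerate}
\item[(a)] On rational data, each check of \eqref{eq:descent} and \eqref{eq:newtest} takes polynomial time.
\item[(b)] Each inner loop terminates, and no later than it would with \eqref{eq:test}.
\item[(c)] The values $f(x_k)$ converge, $\norm{x_{k+1}-x_k}\to0$, and every cluster point $\bar x$ satisfies $\partial g(\bar x)\cap\partial h(\bar x)\neq\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Values of $g$ are computed by linear programming. After squaring, \eqref{eq:newtest} is decided by (F1), using \eqref{eq:esub} or \eqref{eq:trunc}.

(b) Condition \eqref{eq:test} implies \eqref{eq:newtest}. It therefore suffices to show that \eqref{eq:descent} and \eqref{eq:test} hold at some $z_i$. The solution $\bar z$ of (PP) satisfies $u_k-(\bar z-x_k)/\lambda\in\partial g(\bar z)$. If $\bar z=x_k$, both conditions hold at $z_{-1}$.

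Otherwise, the subgradient inequality shows that \eqref{eq:descent} holds strictly at $\bar z$, and hence at $z_i$ for large $i$. For large $i$, every piece active at $\bar z$ also has deficit at most $\zeta_k$ at $z_i$, so $\partial g(\bar z)\subset\hat\partial_{\zeta_k}g(z_i)$. The left side of \eqref{eq:test} is then at most $\norm{\bar z-x_k}/\lambda$, while the right side tends to the larger number $\theta\norm{\bar z-x_k}$.

(c) Condition \eqref{eq:newtest} implies \eqref{eq:conceptual}. The conclusions are those of \cite[Thm. 4.6 and 4.7]{zy}, whose proofs use the inner loop only through \eqref{eq:descent} and \eqref{eq:conceptual} at $z=x_{k+1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For polyhedral functions given by short formulas, the stopping test based on the $\epsilon$-strict subdifferential is NP-hard, while the test based on the $\epsilon$-subdifferential takes polynomial time. For the representation by essential pieces, we have found exactly how closely the former can be approximated in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$. The threshold is $1/K$ for linear programming value functions and sums of maxima of three or more terms, and $\max\{1/(K+1),2/K-1\}$ for sums of maxima of two terms. Our lower bounds do not cover arbitrary representations with redundant pieces. In particular, we do not know whether the $\ell_1$-norm has a representation by $2^{\mathrm{poly}(n)}$ affine pieces for which the exact test takes polynomial time.

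\end{document}
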